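# Overfitting Without Noise: A Poisson Trade-off Between Model Size, Test Loss, and Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution independent lower bounds on the cost of overfitting are driven by label noise, and they vanish when the labels are deterministic. We show that linear predictors also pay for overfitting their own approximation error. Assuming only a bound on the residual or on the leverage, we prove a non-asymptotic trade-off between model size, test loss, and training loss that holds for every algorithm.

The trade-off is asymptotically exact for over-parameterized models at every level of training loss. It is the known Marchenko-Pastur trade-off for label noise, with the Marchenko-Pastur (free Poisson) law replaced by the classical Poisson law. In particular, let the residual have constant magnitude and let $n/p\to\gamma$. Then the smallest factor by which vanishing training loss can inflate the best linear test loss is $e^{\gamma}$ for $\gamma\le1$, and $e\gamma$ for $\gamma\ge1$.

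## 1 Introduction

A linear model can fit noisy data and still generalize [2], but it needs many parameters to do so. Ghosh and Belkin [1] proved a general form of this principle. Suppose there are $n$ samples and $p$ non-degenerate features, and that $\operatorname{Var}(y\mid x)\ge\sigma^2$. Then every algorithm with training loss at most $\tau\sigma^2$, where $\tau\le1$, has expected excess loss at least
$$\sigma^2\,\frac np\,(1-\sqrt\tau)^2. \tag{1}$$
They also computed the exact trade-off under Marchenko-Pastur asymptotics.

These results say nothing when the label is a function of the input. A model can still overfit in that case, by reaching a training loss below the best test loss in its class. In Gaussian models the unexplained part of the target is known to act like noise [5, 6, 7]. The proof of Eq. (1), however, splits the residual of the best linear predictor into label noise and approximation error, and discards the second part. We ask about that part. *Is there a universal price for overfitting approximation error, and is it the same as the price for overfitting noise?* We find that there is a universal price, and that it agrees with the price of noise only to first order in $n/p$.

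Let $\mathcal D_n$ consist of $n$ i.i.d. samples $z_i=(x_i,y_i)\sim P$, with $\mathbb Ey^2<\infty$. Write
$$\widehat R_n(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad R(f)=\mathbb E(y-f(x))^2 .$$
Let $\phi(x)\in\mathbb R^p$ be square integrable features, and let $\mathcal H$ be their span. After removing redundant features, $\Sigma=\mathbb E\,\phi\phi^{\mathsf T}$ is invertible. Let $\beta_\star$ minimize $R$ over $\mathcal H$, and put
$$\xi=y-\beta_\star(x),\qquad R_\star=R(\beta_\star)=\mathbb E\xi^2 .$$
We assume $R_\star>0$. An algorithm is any measurable rule that outputs some $\hat\beta\in\mathcal H$. It may be randomized and may know $P$. Its relative excess loss and relative training loss are
$$\mathcal E=\frac{\mathbb E\,R(\hat\beta)-R_\star}{R_\star},\qquad \mathcal T=\frac{\mathbb E\,\widehat R_n(\hat\beta)}{R_\star}.$$
For example, always returning $\beta_\star$ gives $\mathcal E=0$ and $\mathcal T=1$.

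We measure model size by a number $m\ge p$ for which *either one* of the following holds almost surely.

**[Res]** The residual is bounded: $\xi^2\le (m/p)R_\star$. The features are arbitrary.

**[Lev]** The leverage is bounded: $\phi(x)^{\mathsf T}\Sigma^{-1}\phi(x)\le m$. The labels are arbitrary.

One can take $m=p$ in Res when $|\xi|$ is constant. One can take $m=p$ in Lev for Walsh features or sine-cosine pairs under uniform inputs.

Our main result is the following bound. Suppose that $\mathcal T\le\tau$, and that either Lev holds or Res holds with $m\ge n-1$. Then
$$\mathcal E\ \ge\ \sup_{\lambda>0}\left\{\Big(\mathbb E\frac{\lambda}{\lambda+Z}\Big)^{-1}-1-\frac\tau\lambda\right\},\qquad Z=\frac N{\mathbb EN},\quad N\sim\operatorname{Bin}\Big(n,\frac1{m+1}\Big). \tag{2}$$
As $n/m\to\gamma$, the variable $N$ becomes Poisson with mean $\gamma$. In this limit Eq. (2) is attained, for every $\tau\in[0,1)$, by noiseless problems with piecewise constant features.

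Under Res the behavior changes at $\gamma=1$. The smallest limiting excess loss compatible with $\mathcal T\to0$ is
$$e^\gamma-1\quad\text{for }\gamma\le1,\qquad\qquad e\gamma-1\quad\text{for }\gamma\ge1. \tag{3}$$
For $\gamma>1$ and $0<\tau<1$ we determine the trade-off under Res only up to a factor $e$. We also show that it is asymptotic to $e\gamma(1-\sqrt\tau)^2$ as $\gamma\to\infty$.

**Remark 1.** The number $m$ cannot be replaced by $p$. Our examples attain the bounds for every fixed ratio $m/p\ge1$. So when both the residual and the features live on a rare event, overfitting can be arbitrarily cheap at any given $n/p$.

We now compare these statements with earlier work.

**Comparison at interpolation ($\tau=0$).** Here Eq. (2) reads
$$\mathbb E\,R(\hat\beta)\ge(1+1/m)^nR_\star .$$
For label noise, Muthukumar et al. [3] proved excess loss of order $\sigma^2n/p$ under assumptions on the features. Holzmüller [4] proved the distribution independent bound $\sigma^2n/(p-n+1)$ for full rank features, which equals $n\sigma^2$ at $p=n$. Zhou et al. [7] allow arbitrary targets under a Gaussian design ansatz, and find the overfitting factor $1/(1-\gamma)$ for isotropic features.

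Our factor $e^\gamma$ lies strictly between $1/(1-\gamma)$ and the factor $1+\gamma$ suggested by Eq. (1). It is finite at $\gamma=1$, so approximation error does not force an interpolation peak. In the special case where $(\Sigma^{-1/2}\phi,\ \xi/\sqrt{R_\star})$ has constant norm, the factor $(1+1/p)^n$ can also be derived from the randomized Kaczmarz rate of Strohmer and Vershynin [8].

**Comparison away from interpolation ($\tau>0$).** The Marchenko-Pastur trade-off of [1] is the right side of Eq. (2) with $N$ following the free Poisson law. That curve, our curve, and Eq. (1) are three instances of one continued fraction (Remark 3). Trade-offs between training and test loss have also been studied for noisy Bayesian linear models [9, 10]. Those results average over a prior on the target, whereas ours hold for each fixed problem.

**Missing mass and resolvents.** The two regimes of Eq. (3) appear in a classical problem. Berend and Kontorovich [11] showed that the expected mass missed by $n$ samples from $p$ atoms is at most $e^{-n/p}$ for $n\le p$, and at most $p/(en)$ for $n>p$. Corollary 7 extends these bounds, with the same asymptotic constants, to arbitrary $p$-dimensional function spaces.

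The same corollary bounds the expected resolvent of an isotropic sample covariance matrix by its binomial value, in the Loewner order. The trace version follows from the matrix Chernoff argument of Ahlswede and Winter [12]. Mourtada and Rosasco [13] bound related matrix expectations for general covariances.

## 2 Universal Lower Bound Without Noise

Let $w=\Sigma^{-1/2}\phi$ be the whitened features, viewed as a function of $z=(x,y)$. For a function $g$ of $z$, write $\|g\|^2=\mathbb E_z\,g(z)^2$ and $\|g\|_{\mathcal D}^2=\frac1n\sum_i g(z_i)^2$. Define
$$h_n(\lambda,m)=\mathbb E\frac{\lambda}{\lambda+N/\mathbb EN},\quad N\sim\operatorname{Bin}\Big(n,\frac1{m+1}\Big),\qquad\quad c_n=\Big(1-\frac1n\Big)^{n-1}.$$
Note that $c_n\to1/e$. We assume $n\ge2$ throughout.

**Theorem 1 (Lower Bound Without Noise).** *The following hold for every algorithm and every $\lambda>0$.*

1. *Under Lev, or under Res with $m\ge n-1$,*
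$$1+\mathcal E+\mathcal T/\lambda\ \ge\ 1/h_n(\lambda,m).$$
2. *Under Res with any $m$,*
$$1+\mathcal E+\mathcal T/\lambda\ \ge\ \Big(\lambda+\big(c_n+10\sqrt\lambda\big)\frac mn\Big)^{-1}.$$
3. *Under either assumption, $\mathcal T\le\tau\le1$ implies $\mathcal E\ge\frac nm(1-\sqrt\tau)^2$.*

Part 1 gives Eq. (2). No rank condition is needed, and the training loss is constrained only in expectation.

### 2.1 Proof of Theorem 1

With label noise one can average over the labels and reduce to the eigenvalues of the Gram matrix, as in [1]. Approximation error depends on the same inputs as that matrix, so this step is unavailable. We instead apply the Hoeffding decomposition [14, 15] to the output of the algorithm. On the training set, the component of order $j$ can be cancelled only by the component of order $j+1$, and every component contributes to the test loss.

The resulting chain of costs is a continued fraction. Fix $\lambda>0$. For $k=(k_1,\dots,k_n)\in[0,\infty)^n$, define
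$$\rho_n=1,\qquad \frac1{\rho_j}=1+\frac{n-j}{n\lambda+(j+1)k_{j+1}\rho_{j+1}}\quad(0\le j<n),\qquad F(k)=\rho_0 . \tag{4}$$
Each $\rho_j$ lies in $(0,1]$ and is nondecreasing in every coordinate of $k$. An equivalent form of the recursion is
$$\rho_j=f_{\ell_j}(U_j),\qquad f_\ell(u)=\frac{\ell+u}{1+\ell+u},\quad \ell_j=\frac{n\lambda}{n-j},\quad U_j=\frac{(j+1)k_{j+1}\rho_{j+1}}{n-j}. \tag{5}$$
Write $\mathbf 1=(1,\dots,1)$. The first lemma is classical, and Appendix A gives its derivation.

**Lemma 2 (Binomial Continued Fraction).** *For $m>0$, we have $F(m\mathbf 1)=h_n(\lambda,m)$.*

**Lemma 3 (Reduction to the Continued Fraction).** *Let $g=\bar g+b^{\mathsf T}w$, where $\bar g\in L^2(P)$ is deterministic and $b$ is a square integrable, mean zero random vector that may depend on $\mathcal D_n$. Put*
$$J(g)=\mathbb E\|g\|^2+\lambda^{-1}\mathbb E\|g\|_{\mathcal D}^2 .$$

1. *There are functions $k_1,\dots,k_n\ge0$ with $\mathbb E_zk_j(z)\le p$ such that $J(g)\ge\mathbb E_z\big[\bar g(z)^2/F(k(z))\big]$.*
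2. *If $|w|^2\le m$ almost surely, then $J(g)\ge\|\bar g\|^2/h_n(\lambda,m)$.*

*Proof.* By convexity, averaging $b$ over any internal randomness and over permutations of the sample does not increase $J$. So assume that $b$ is a symmetric function of $z_1,\dots,z_n$. Its Hoeffding decomposition is
$$b=\sum_{\emptyset\ne S\subseteq[n]}b_{|S|}(z_S),$$
where $b_j$ is symmetric, square integrable, and has mean zero in each of its $j$ arguments. For $1\le j\le n$ define
$$\Gamma_j(z)=\binom nj\,\mathbb E\big[b_j(z,z_2,\dots,z_j)\,b_j(z,z_2,\dots,z_j)^{\mathsf T}\big],\qquad \Gamma_j=\mathbb E_z\Gamma_j(z).$$
Define nonnegative functions by
$$a_0(z)=|\bar g(z)|,\qquad a_j(z)^2=w(z)^{\mathsf T}\Gamma_j\,w(z),\qquad u_j(z)^2=w(z)^{\mathsf T}\Gamma_j(z)\,w(z).$$
The components are orthogonal, so
$$\mathbb E\|g\|^2=\sum_{j=0}^n\|a_j\|^2. \tag{6}$$

*The training loss.* By symmetry $\mathbb E\|g\|_{\mathcal D}^2=\mathbb E\,g(z_1)^2$. Condition on $z_1=z$, and pair each $S\subseteq\{2,\dots,n\}$ with $S\cup\{1\}$:
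$$g(z)=\sum_{S\subseteq\{2,\dots,n\}}\Big[w(z)^{\mathsf T}b_{|S|}(z_S)+w(z)^{\mathsf T}b_{|S|+1}(z,z_S)\Big].$$
For $S=\emptyset$ the first term in the bracket is read as $\bar g(z)$. For almost every $z$, the brackets are mutually orthogonal functions of $z_2,\dots,z_n$. The number of brackets with $|S|=j$ is
$$\binom{n-1}j=\frac{n-j}n\binom nj=\frac{j+1}n\binom n{j+1}.$$
The reverse triangle inequality in each bracket therefore gives
$$\mathbb E\|g\|_{\mathcal D}^2\ \ge\ \frac1n\sum_{j=0}^{n-1}\mathbb E_z\Big(\sqrt{n-j}\;a_j(z)-\sqrt{j+1}\;u_{j+1}(z)\Big)_+^2 . \tag{7}$$

*A scalar inequality.* For nonnegative numbers $\alpha_0,\dots,\alpha_n$ and $k_1,\dots,k_n$, set
$$t_j=\Big(\sqrt{n-j}\,\alpha_j-\sqrt{(j+1)k_{j+1}}\,\alpha_{j+1}\Big)_+ .$$
By Cauchy-Schwarz,
$$(n-j)\alpha_j^2\le\big(n\lambda+(j+1)k_{j+1}\rho_{j+1}\big)\Big(\frac{t_j^2}{n\lambda}+\frac{\alpha_{j+1}^2}{\rho_{j+1}}\Big).$$
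By Eq. (4), this says that $\alpha_j^2/\rho_j\le\alpha_j^2+t_j^2/(n\lambda)+\alpha_{j+1}^2/\rho_{j+1}$. Telescoping yields
$$\frac{\alpha_0^2}{F(k)}\le\sum_{j=0}^n\alpha_j^2+\frac1{n\lambda}\sum_{j=0}^{n-1}t_j^2. \tag{8}$$

*Part 1.* Let $k_j(z)=\operatorname{Tr}(\Gamma_j^+\Gamma_j(z))$, where $\Gamma_j^+$ is the pseudoinverse. Then $\mathbb E_zk_j=\operatorname{rank}\Gamma_j\le p$. Almost surely, the positive semidefinite matrix $\Gamma_j(z)$ vanishes on the kernel of its mean $\Gamma_j$. Bounding the largest eigenvalue of $(\Gamma_j^+)^{1/2}\Gamma_j(z)(\Gamma_j^+)^{1/2}$ by its trace thus gives $\Gamma_j(z)\preceq k_j(z)\Gamma_j$. Hence $u_j^2\le k_ja_j^2$. Apply Eq. (8) with $\alpha_j=a_j(z)$, integrate over $z$, and use Eqs. (6) and (7).

*Part 2.* Here $\|u_j\|^2\le m\operatorname{Tr}\Gamma_j=m\|a_j\|^2$. Nonnegative functions $A,B$ satisfy $\|(A-B)_+\|\ge(\|A\|-\|B\|)_+$. Use this in Eq. (7), and apply Eq. (8) with $\alpha_j=\|a_j\|$ and $k=m\mathbf 1$. Lemma 2 finishes the proof. ∎

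For arbitrary features we know only the means of the $k_j$, so we would like to apply Jensen's inequality to $F$. But $F$ need not be concave. For instance, as $\lambda\to0$, $F(m\mathbf 1)$ tends to $(1+1/m)^{-n}$, which is strictly convex near $m=0$.

We show that Jensen's inequality nevertheless holds once the mean is at least $n-1$. The proof controls each level of Eq. (5) in its own $L^q$ norm, using the next lemma, which is proved in Appendix A. For any $s>0$, write $\|U\|_s=(\mathbb EU^s)^{1/s}$.

**Lemma 4 (One Level).** *Let $\ell,v>0$ and $\delta\ge0$. Suppose that one of the following holds:*

*(a) $q=1$ and $(1+\ell)\delta\le v$;*

*(b) $q\ge1+\ell+v/2$ and $q(1+\delta)\le1+\ell+v$.*

*Then for every $v'\ge v$ and every random variable $U\ge0$,*
$$\|U\|_{1/(1+\delta)}\le v'\quad\Longrightarrow\quad\|f_\ell(U)\|_q\le f_\ell(v').$$

**Proposition 5 (Jensen's Inequality Above the Threshold).** *Let $m\ge n-1$. If a random vector $k\in[0,\infty)^n$ has $\mathbb Ek_j\le m$ for every $j$, then $\mathbb EF(k)\le h_n(\lambda,m)$.*

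*Proof.* Put $\Lambda=1+\lambda$. Define exponents by $q_0=1$, $q_n=\infty$, $\delta_n=0$, and
$$q_j=\frac1{\delta_j}=\frac1{n-j}\Big(n\Lambda+\frac{j(n-1)}{1+\delta_{j+1}}\Big),\qquad1\le j\le n-1. \tag{9}$$
Let $r_j$ and $v_j$ be the values of $\rho_j$ and $U_j$ at $k=(n-1)\mathbf 1$. We check that $(\ell_j,v_j,\delta_{j+1},q_j)$ satisfies the hypothesis of Lemma 4 for each $0\le j<n$.

*An identity.* We claim that
$$j(n-1)\,r_j=n(j-1)+n\Lambda\delta_j,\qquad1\le j\le n. \tag{10}$$
This is clear for $j=n$. If it holds for $j+1$, then Eq. (5) gives
$$(n-j)v_j=nj+n\Lambda\delta_{j+1}. \tag{11}$$
Hence $(n-j)(1+\ell_j+v_j)=n\Lambda(1+\delta_{j+1})+j(n-1)$. For $j\ge1$, comparison with Eq. (9) shows that
$$q_j(1+\delta_{j+1})=1+\ell_j+v_j=\frac1{1-r_j}. \tag{12}$$
Using Eq. (9) again,
$$j(n-1)(1-r_j)=\delta_j\,\frac{j(n-1)}{1+\delta_{j+1}}=n-j-n\Lambda\delta_j .$$
This is Eq. (10) for $j$, and the claim follows by downward induction.

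*Level $0$.* Eq. (11) with $j=0$ says that $v_0=(1+\ell_0)\delta_1$. So condition (a) holds.

*Levels $1\le j\le n-1$.* Eq. (12) gives the second half of condition (b). For the first half, let $\delta_*\in(0,1)$ be the solution of
$$\frac{1-\delta_*}{1+\delta_*}=\Lambda\delta_*,\qquad\text{equivalently}\qquad\frac1{\delta_*}=\Lambda+\frac2{1+\delta_*}.$$
By Eq. (9), $1/\delta_i\ge\Lambda+2/(1+\delta_{i+1})$ for $2\le i\le n-1$. Since $\delta_n=0$, downward induction gives $\delta_i\le\delta_*$ for all $2\le i\le n$. Write $\delta=\delta_{j+1}\le\delta_*$. Eqs. (9) and (11) give
$$(n-j)(v_j-2q_j\delta)=nj-n\Lambda\delta-\frac{2j(n-1)\delta}{1+\delta}\ \ge\ n\Big(j\,\frac{1-\delta}{1+\delta}-\Lambda\delta\Big)\ \ge\ 0 .$$
By Eq. (12), $q_j=1+\ell_j+v_j-q_j\delta\ge1+\ell_j+v_j/2$. So condition (b) holds.

*Combining the levels.* We show by downward induction that $\|\rho_j(k)\|_{q_j}\le\rho_j(m\mathbf 1)$. For $j=n$ both sides equal $1$. If the bound holds for $j+1$, Hölder's inequality gives
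$$\|U_j(k)\|_{1/(1+\delta_{j+1})}\le\frac{j+1}{n-j}\,\|k_{j+1}\|_1\,\|\rho_{j+1}(k)\|_{q_{j+1}}\le U_j(m\mathbf 1).$$
Since $m\ge n-1$, monotonicity gives $U_j(m\mathbf 1)\ge v_j$. Lemma 4 with $v'=U_j(m\mathbf 1)$ then yields the bound for $j$. The case $j=0$, together with Lemma 2, is the proposition. ∎

Below the threshold we use the following consequence, also proved in Appendix A.

**Lemma 6 (Below the Threshold).** *Let $m>0$. If a random vector $k\in[0,\infty)^n$ has $\mathbb Ek_j\le m$ for every $j$, then*
$$\mathbb EF(k)\le\lambda+\big(c_n+10\sqrt\lambda\big)\frac mn .$$

*Proof of Theorem 1.* Rescale the labels so that $R_\star=1$. We may assume $\mathcal E<\infty$. Then $g(z)=y-\hat\beta(x)$ has the form required by Lemma 3, and $J(g)=1+\mathcal E+\mathcal T/\lambda$. Its mean $\bar g$ differs from $\xi$ by an element of $\mathcal H$. Since $\xi\perp\mathcal H$, we have $\mathbb E_z[\bar g\,\xi]=1$ and $\|\bar g\|\ge1$.

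Under Lev, Part 1 follows from Lemma 3(2). In general, Lemma 3(1) and Cauchy-Schwarz give
$$1+\mathcal E+\frac{\mathcal T}\lambda\ \ge\ \frac{(\mathbb E_z[\bar g\,\xi])^2}{\mathbb E_z[\xi^2F(k)]}=\frac1{\mathbb E_z[\xi^2F(k)]}. \tag{13}$$
The measure $d\nu=\xi^2dP$ is a probability measure. Under Res it satisfies $\mathbb E_\nu k_j\le(m/p)\,\mathbb E_zk_j\le m$. Applying Proposition 5 and Lemma 6 under $\nu$ proves Parts 1 and 2.

For Part 3, note that $F(k)\le f_\lambda(k_1/n)$, and that $f_\lambda$ is increasing and concave. Under either assumption we obtain $J(g)\ge1/f_\lambda(m/n)$, that is,
$$\mathcal E\ge\frac1{\lambda+m/n}-\frac\tau\lambda .$$
For $0<\tau<1$ choose $\lambda=\frac mn\cdot\frac{\sqrt\tau}{1-\sqrt\tau}$. For $\tau=0$ let $\lambda\to0$. The case $\tau=1$ is trivial. ∎

**Remark 2.** Eq. (13) uses neither Res nor Lev, so unbounded residuals can be truncated. For $L>0$ put $\theta=\mathbb E\min(\xi^2,L^2)/R_\star$ and $m=pL^2/(\theta R_\star)$. Apply Proposition 5 under the probability measure proportional to $\min(\xi^2,L^2)\,dP$, and use $F\le1$ on the remainder. For every problem with $m\ge n-1$ this gives
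$$1+\mathcal E+\mathcal T/\lambda\ge\big(1-\theta+\theta\,h_n(\lambda,m)\big)^{-1}.$$

The same lemmas yield two statements that do not involve labels.

**Corollary 7 (Missing Mass and Resolvents).**

1. *Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the functions in $\mathcal H$ that vanish at $x_1,\dots,x_n$. Then $\mathbb E\|\Pi1\|^2\le c_n\,p/n$. If $p\ge n-1$, then also $\mathbb E\|\Pi1\|^2\le(1+1/p)^{-n}$.*
2. *Suppose $|w|^2\le m$ almost surely, and let $\widehat\Sigma=\frac1n\sum_iw(z_i)w(z_i)^{\mathsf T}$. Then $\mathbb E(I+\widehat\Sigma/\lambda)^{-1}\preceq h_n(\lambda,m)\,I$.*

*Proof.* For Part 1 take $g=\Pi1$ and $M=\mathbb E\|g\|^2$. Then $J(g)=M=\mathbb E_z\bar g$. Lemma 3(1) and Cauchy-Schwarz give $M\ge M^2/\mathbb E_zF(k)$, so $M\le\mathbb E_zF(k)$. Apply Lemma 6 or Proposition 5, and let $\lambda\to0$.

For Part 2 let $Q=(I+\widehat\Sigma/\lambda)^{-1}$. Let $v$ be a unit eigenvector of $\mathbb EQ$ with eigenvalue $\mu>0$, and take $g=w^{\mathsf T}Qv$. Then $J(g)=\mathbb E\,v^{\mathsf T}Qv=\mu$ and $\|\bar g\|^2=\mu^2$. Lemma 3(2) gives $\mu\le h_n(\lambda,m)$. ∎

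When $\mathcal H$ consists of all functions on $p$ atoms, $\|\Pi1\|^2$ is the missing mass of [11]. When $w$ is $\sqrt p$ times a uniformly random coordinate vector, $m=p$ and the expectation in Part 2 equals $h_n(\lambda,m-1)I$.

## 3 Exact Trade-offs under Poisson Asymptotics

We now show that Theorem 1 is tight. Fix $K\ge1$, $\gamma\in(0,\infty)$ and $\tau\in[0,1)$. Consider all sequences of problems, feature maps and algorithms for which
$$n,p\to\infty,\qquad m=Kp,\qquad n/m\to\gamma,\qquad\limsup\mathcal T\le\tau .$$
Let $\mathcal U_{\rm Res}(\tau,\gamma)$ be the infimum of $\liminf\mathcal E$ over the sequences that satisfy Res. Define $\mathcal U_{\rm Lev}(\tau,\gamma)$ in the same way. With $N\sim\operatorname{Poisson}(\gamma)$, put
$$h(\lambda)=\mathbb E\frac\lambda{\lambda+N/\gamma},\qquad\mathcal P(\tau,\gamma)=\sup_{\lambda>0}\Big\{\frac1{h(\lambda)}-1-\frac\tau\lambda\Big\}.$$
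As $\lambda\downarrow0$, $h(\lambda)$ decreases to $e^{-\gamma}$. Hence $\mathcal P(0,\gamma)=e^\gamma-1$.

The two theorems below hold for every $K$. They remain true if only noiseless problems are admitted.

**Theorem 8 (Poisson Trade-off).** *For every $\tau\in[0,1)$,*
$$\mathcal U_{\rm Lev}(\tau,\gamma)=\mathcal P(\tau,\gamma)\ \text{ for all }\gamma>0,\qquad\quad\mathcal U_{\rm Res}(\tau,\gamma)=\mathcal P(\tau,\gamma)\ \text{ for all }\gamma\le1 .$$

*Proof.* The Poisson limit of the binomial law gives $h_n(\lambda,m)\to h(\lambda)$. The lower bounds therefore follow from Theorem 1(1). Under Res we first replace $m$ by $\max(m,n-1)$. This preserves the assumption, and it preserves the limit of $n/m$ when $\gamma\le1$.

For the upper bounds, let $x$ be uniform on $[0,1]$, let $A=[0,1/K]$, and let $y=1_A(x)$. Divide $A$ into $p+1$ cells of equal length. Let $\mathcal H$ consist of the mean zero functions that are constant on each cell and vanish outside $A$. Then $\dim\mathcal H=p$, $\beta_\star=0$ and $R_\star=1/K$. By symmetry the leverage is constant on $A$. Its mean is $p$, so it equals $Kp$ there. Thus both Res and Lev hold.

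Let $N_i$ be the number of samples in cell $i$. Take a bounded function $\psi$ with $\mathbb E\psi(N)=1$, and put $\bar\psi=\frac1{p+1}\sum_i\psi(N_i)$. The algorithm outputs the element of $\mathcal H$ that equals $\bar\psi-\psi(N_i)$ on cell $i$. By symmetry,
$$\mathcal E=\mathbb E\big(\psi(N_1)-\bar\psi\big)^2,\qquad\mathcal T=\frac{\mathbb E\big[N_1(\psi(N_1)+1-\bar\psi)^2\big]}{\mathbb EN_1}.$$
The pair $(N_1,N_2)$ converges in law to two independent copies of $N$, so $\bar\psi\to1$ in $L^2$. Also $N_1$ is bounded in $L^2$. Therefore
$$\mathcal E\to\mathbb E\psi(N)^2-1,\qquad\mathcal T\to\mathbb E\big[Z\psi(N)^2\big],\qquad\text{where } Z=N/\gamma .$$

For $\tau=0$ take $\psi(N)=e^\gamma1_{\{N=0\}}$. This gives $\mathcal T\to0$ and $\mathcal E\to e^\gamma-1$.

For $\tau>0$ take
$$\psi_\lambda(N)=\frac1{h(\lambda)}\cdot\frac\lambda{\lambda+Z}.$$
The function $\lambda\mapsto\mathbb E[Z\psi_\lambda^2]$ is continuous. By dominated convergence it tends to $0$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$. Choose a $\lambda$ at which it equals $\tau$. Since $\mathbb E[(1+Z/\lambda)\psi_\lambda^2]=1/h(\lambda)$, we obtain
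$$\mathcal E\to\frac1{h(\lambda)}-1-\frac\tau\lambda\le\mathcal P(\tau,\gamma).\qquad∎$$

For $\gamma>1$, features with uneven leverage can overfit more cheaply than the Poisson curve allows. The next theorem quantifies this. It shows in particular that the threshold $m\ge n-1$ in Theorem 1 is asymptotically optimal.

**Theorem 9 (Beyond the Interpolation Threshold).**

1. *For $\gamma\ge1$, we have $\mathcal U_{\rm Res}(0,\gamma)=e\gamma-1$.*
2. *For all $\gamma>0$ and $\tau\in[0,1)$,*
$$1\le\frac{\mathcal U_{\rm Res}(\tau,\gamma)}{\gamma(1-\sqrt\tau)^2}\le e .$$
*For fixed $\tau$, this ratio tends to $1$ as $\gamma\to0$ and to $e$ as $\gamma\to\infty$.*

*Proof.* Theorem 1(2) gives, for every $\lambda>0$,
$$1+\mathcal U_{\rm Res}(\tau,\gamma)\ge\Big(\lambda+\frac{e^{-1}+10\sqrt\lambda}\gamma\Big)^{-1}-\frac\tau\lambda. \tag{14}$$
Taking $\tau=0$ and $\lambda\to0$ proves the lower bound in Part 1.

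The case $\gamma=1$ is covered by Theorem 8, so let $\gamma>1$. Use the previous construction, but divide $A$ into $p$ small cells of length $1/n$ and one remaining cell. This is possible for large $n$ because $m<n$. Again $\beta_\star=0$ and Res holds.

Let $O$ be the union of the small cells that contain no sample, and let $M=|O|/|A|\le1$. The counts in two small cells converge to independent Poisson variables of mean $1$. Hence $M\to1/(e\gamma)$ in probability. The algorithm outputs $\hat\beta=e\gamma\,(M1_A-1_O)\in\mathcal H$. If $N_A$ is the number of samples in $A$, then $N_A/\mathbb EN_A$ is bounded in $L^2$, and
$$\mathcal E=(e\gamma)^2\,\mathbb E[M(1-M)]\to e\gamma-1,\qquad\mathcal T=\frac{\mathbb E[N_A(1-e\gamma M)^2]}{\mathbb EN_A}\to0 .$$
This proves Part 1.

The lower bound in Part 2 is Theorem 1(3). For the upper bound, replace an output $\hat\beta$ by $\sqrt\tau\,\beta_\star+(1-\sqrt\tau)\hat\beta$. This multiplies $\mathcal E$ by $(1-\sqrt\tau)^2$. By the triangle inequality, the new relative training loss is at most $(\sqrt\tau+\sqrt{\mathcal T})^2$. Thus
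$$\mathcal U_{\rm Res}(\tau,\gamma)\le(1-\sqrt\tau)^2\,\mathcal U_{\rm Res}(0,\gamma).$$
By Theorem 8 and Part 1, $\mathcal U_{\rm Res}(0,\gamma)/\gamma$ is at most $e$. It tends to $1$ as $\gamma\to0$ and to $e$ as $\gamma\to\infty$.

It remains to prove the matching lower bound as $\gamma\to\infty$ with $\tau>0$. In Eq. (14) take $\lambda=\sqrt\tau/\big(e\gamma(1-\sqrt\tau)\big)$. The right side is then $e\gamma\big((1-\sqrt\tau)^2-o(1)\big)$. ∎

**Remark 3 (One continued fraction for three curves).** Consider the curve $\sup_{\lambda>0}\{S(\lambda)-\tau/\lambda\}$, where
$$S(\lambda)=\cfrac1{\lambda+\cfrac{d_1/\gamma}{1+\cfrac1{\lambda+\cfrac{d_2/\gamma}{1+\cdots}}}} .$$

- With $d_1=1$ and $d_2=\infty$, it is the bound $\gamma(1-\sqrt\tau)^2$ of Eq. (1).
- With $d_j=j$, the fraction is the limiting form of Eq. (4). It is the classical Charlier expansion of $1/h-1$, and the curve is $\mathcal P$.
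- With $d_j=1$, we have $1/S=\lambda+1/(\gamma(1+S))$. This is the Marchenko-Pastur equation for $S=\gamma\int(s+\gamma\lambda)^{-1}d\mathsf{MP}_\gamma(s)$, and maximizing over $\lambda$ gives the formula of [1, Section 3].

In the last case $1/(1+S)=\mathbb E[\lambda/(\lambda+N/\gamma)]$, where $N$ has the free Poisson law of rate $\gamma$ [16]. Since $S$ decreases in each $d_j$, the Poisson curve lies between the two curves of [1].

**Remark 4 (Exact interpolation and full rank).** For $m=p\ge n$, the factor $e^\gamma$ is attained by an exact interpolator. In the construction of Theorem 8, let $O$ be the union of the empty cells. Then $\hat\beta=1-1_O/|O|$ fits every sample and has test loss $1/|O|\le p+1$. By the bounded differences inequality, $|O|$ concentrates exponentially around its mean, which tends to $e^{-\gamma}$. So the expected test loss tends to $e^\gamma$.

Separately, imposing the full rank condition of [1] would not change the statements about $\mathcal U_{\rm Res}$. Append a standard Gaussian vector $\zeta\in\mathbb R^p$ to the input, replace $\phi$ by $\phi+\epsilon\zeta$, and keep the same coefficients. This preserves $\beta_\star=0$ and Res. At fixed $n$ and $p$, it changes $\mathcal E$ and $\mathcal T$ by $O(\epsilon)$.

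## 4 Conclusion

Overfitting has a universal price even when the labels carry no noise. For over-parameterized linear models, that price is given exactly by the Poisson law, and histogram features attain it. It matches the price of label noise when $p\gg n$, but it stays finite at the interpolation threshold.

Two cases remain open. Under Res with $\gamma>1$ and $0<\tau<1$, our constructions suggest that $h$ should be replaced by its least concave majorant as a function of $1/\gamma$, but we have not proved this. It would also be interesting to find the exact trade-off for a prescribed distribution of the residual.

## Appendix A: Proofs Deferred from Section 2.1

*Proof of Lemma 2.* Let $\pi=1/(m+1)$. The orthonormal polynomials of $\operatorname{Bin}(n,\pi)$ are the Krawtchouk polynomials [17, Section 9.11]. In their basis, indexed by $0\le j\le n$, multiplication by $N$ is a symmetric tridiagonal matrix. Its diagonal entries are $(n-j)\pi+j(1-\pi)$, and its squared $(j,j+1)$ entries are $(j+1)(n-j)\pi(1-\pi)$.

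The matrix $B$ of multiplication by $N/\pi$ therefore has diagonal entries $n-j+jm$ and squared off-diagonal entries $(j+1)(n-j)m$. We have
$$h_n(\lambda,m)=n\lambda\,\big[(n\lambda I+B)^{-1}\big]_{00}=n\lambda/s_0,$$
where the successive Schur complements are
$$s_n=n\lambda+nm,\qquad s_j=n\lambda+n-j+jm-\frac{(j+1)(n-j)m}{s_{j+1}} .$$
Downward induction with Eq. (4) gives $s_j=jm+n\lambda/\rho_j(m\mathbf 1)$. Hence $h_n(\lambda,m)=\rho_0(m\mathbf 1)$. ∎

*Proof of Lemma 4.* Write $f=f_\ell$ and $s=1/(1+\delta)$, and let $\Psi(t)=f(t^{1+\delta})^q$. It suffices to show that $\Psi$ lies below its tangent at $t'=(v')^s$ on all of $[0,\infty)$. Indeed, $\Psi$ is increasing, so then
$$\mathbb Ef(U)^q=\mathbb E\Psi(U^s)\le\Psi(t')+\Psi'(t')(\mathbb EU^s-t')\le f(v')^q .$$

*The shape of $\Psi$.* With $u=t^{1+\delta}$,
$$\Psi'(t)=q(1+\delta)\,u^{1-s}(\ell+u)^{q-1}(1+\ell+u)^{-q-1}.$$
The derivative of $\log\Psi'$ with respect to $u$ is
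$$\frac{1-s}u+\frac{q-1}{\ell+u}-\frac{q+1}{1+\ell+u}.$$
Multiplying by $u(\ell+u)(1+\ell+u)$ gives a quadratic in $u$. Its leading coefficient is $-(1+s)<0$ and its constant term is $(1-s)\ell(1+\ell)\ge0$. So for some $t_0\ge0$, we have $\Psi''>0$ on $(0,t_0)$ and $\Psi''<0$ on $(t_0,\infty)$.

Let $D(t)=\Psi(t)-t\Psi'(t)-\Psi(0)$. Then $D(0+)=0$ and $D'=-t\Psi''$. Thus $D$ is negative on $(0,t_0]$ and increasing afterwards.

Suppose that $D(v^s)\ge0$. Then $t'\ge v^s>t_0$ and $D(t')\ge0$. By concavity, the tangent at $t'$ dominates $\Psi$ on $[t_0,\infty)$. It dominates $\Psi$ at $0$ because $D(t')\ge0$, and hence on $[0,t_0]$ by convexity.

*The condition at the origin.* It remains to check that $D(v^s)\ge0$. After division by $f(v)^q$, this reads
$$1-\Big(\frac{f(0)}{f(v)}\Big)^q\ \ge\ \frac{q(1+\delta)\,v}{(\ell+v)(1+\ell+v)}. \tag{15}$$
In case (a) the left side equals $v/((1+\ell)(\ell+v))$. So Eq. (15) is equivalent to the hypothesis $(1+\ell)\delta\le v$.

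In case (b) the right side is at most $v/(\ell+v)$. It is then enough to show that $(f(v)/f(0))^q\ge(\ell+v)/\ell$. Taking logarithms, this is
$$q\int_0^v\frac{du}{(\ell+u)(1+\ell+u)}\ \ge\ \int_0^v\frac{du}{\ell+u}.$$
Let $V$ have density proportional to $1/(\ell+u)$ on $[0,v]$. The density is decreasing, so $\mathbb EV\le v/2$. By Jensen's inequality,
$$\mathbb E\frac1{1+\ell+V}\ge\frac1{1+\ell+v/2}\ge\frac1q ,$$
which is the required bound. ∎

*Proof of Lemma 6.* Since $F\le1$, we may assume $\lambda\le1$. Write $H(m)=h_n(\lambda,m)$ and $m_0=n-1$.

*A tangent bound.* For small $\epsilon>0$ let $m_\epsilon=(m_0-\epsilon m)/(1-\epsilon)>0$. Apply Proposition 5 at $m_0$ to the mixture that follows the law of $k$ with probability $\epsilon$ and equals $m_\epsilon\mathbf 1$ otherwise. This gives
$$\epsilon\,\mathbb EF(k)+(1-\epsilon)H(m_\epsilon)\le H(m_0).$$
Rearranging, dividing by $\epsilon$ and letting $\epsilon\to0$, we find
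$$\mathbb EF(k)\le H(m_0)+(m-m_0)H'(m_0).$$

To estimate the right side, let $N\sim\operatorname{Bin}(n,1/n)$ and $N'\sim\operatorname{Bin}(n-1,1/n)$. The binomial mean $n/(m+1)$ equals $1$ at $m_0$ and has derivative $-1/n$ there. Differentiating both the binomial weights and the integrand in the definition of $H$ gives
$$nH'(m_0)=\mathbb E\Big[\frac\lambda{\lambda+N'}-\frac\lambda{\lambda+N'+1}\Big]-\mathbb E\frac{\lambda N}{(\lambda+N)^2}.$$
The first expectation is within $\lambda$ of $\mathbb P(N'=0)=c_n$, and the second lies in $[0,\lambda]$. Thus $c_n-2\lambda\le nH'(m_0)\le c_n+\lambda$. Also $H(m_0)\le(1-1/n)c_n+\lambda$, so $H(m_0)-m_0H'(m_0)\le3\lambda$. We conclude that, for every $m>0$ and every $k$ with means at most $m$,
$$\mathbb EF(k)\le3\lambda+(c_n+\lambda)\frac mn . \tag{16}$$

*Improving the intercept.* Let $\Omega=\{k_2>n\sqrt\lambda\}$. Markov's inequality gives $\mathbb P(\Omega)\le m/(n\sqrt\lambda)$. If $\mathbb P(\Omega)>0$, then $\mathbb E[k_j\mid\Omega]\le m/\mathbb P(\Omega)$ for every $j$. Applying Eq. (16) conditionally on $\Omega$ gives
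$$\mathbb E[F(k)1_\Omega]\le3\lambda\,\mathbb P(\Omega)+(c_n+\lambda)\frac mn\le\big(c_n+\lambda+3\sqrt\lambda\big)\frac mn .$$
This bound is trivial if $\mathbb P(\Omega)=0$.

Outside $\Omega$, use $f_\ell(u)\le\ell+u$ in Eq. (5) to get
$$\rho_1\le\frac{n\lambda+2k_2}{n-1}\le2\lambda+4\sqrt\lambda,\qquad F(k)\le\lambda+\frac{k_1\rho_1}n .$$
Hence $\mathbb E[F(k)1_{\Omega^c}]\le\lambda+(2\lambda+4\sqrt\lambda)\,m/n$. Adding the two estimates and using $3\lambda\le3\sqrt\lambda$ proves the lemma. ∎
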